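\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}^C}
\newcommand{\Gm}{\mathcal{G}^m}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\last}{\mathrm{last}}

\title{Note on witnessing all d-connections of a cyclic Cluster-DAG with one graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
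\maketitle

\begin{abstract}
In a cluster-DAG with cycles, three variables per cluster are known to suffice to witness any one d-connection by a compatible acyclic graph. We ask how large the clusters must be for a single compatible graph to witness all d-connections together. Without interventions, the threshold is exactly three. With $n$ clusters and interventions on one cluster at a time, no constant works: the threshold lies between $(1-o(1))\log n/\log\log n$ and $O(\log n)$. With interventions on $f$ clusters it lies between $\Omega(f)$ and $O(f\log^3 n)$, and with unrestricted interventions it is $\Theta(n)$.
\end{abstract}

\section{Definitions and notations}

The setting is that of \citet{yvernes2025note}, who allows cycles in the cluster-DAGs of \citet{anand2023}.

\paragraph{Connection.} An ADMG is a graph with directed and bidirected edges and no directed cycle. The set $\Anc(\Z)$ of ancestors of $\Z$ includes $\Z$. An inner occurrence of a vertex on a walk is a \emph{collider} if both adjacent edges have an arrowhead there, and a \emph{non-collider} otherwise. A path is \emph{active} given $\Z$ if its colliders are in $\Anc(\Z)$ and its non-colliders are outside $\Z$. Two sets are \emph{d-connected} given $\Z$ if an active path joins them.

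\paragraph{Mutilation.} To obtain $\G_{\overline{\A}\underline{\B}}$ from $\G$, delete every edge that has an arrowhead in $\A$ or a tail in $\B$.

\paragraph{Cluster-DAGs.} A \emph{cluster-DAG} (C-DAG) $\Gc$ is a finite graph with directed and bidirected edges, possibly with cycles and self-loops, whose vertices are disjoint non-empty sets of variables called \emph{clusters}. We write $\#V$ for the size of a cluster $V$, and $\X^m$ for the union of a set $\X$ of clusters. An ADMG $\Gm$ on the variables is \emph{compatible} with $\Gc$ if replacing each variable by its cluster maps the edges of $\Gm$ onto those of $\Gc$.

\paragraph{Digraphs and words.} In a digraph $D$, walks and paths are directed and may consist of a single vertex. We write $D[K]$ for the subgraph induced by $K$, and $D-F$ for the result of deleting the vertices of $F$. A \emph{word} is a finite sequence of vertices. Its \emph{multiplicity} is the largest number of occurrences of one vertex. The symbol $\Lambda$ denotes a word that lists every vertex once.

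A word \emph{carries} a walk if the vertex sequence of the walk is a subsequence of the word. We use two facts without further mention. Erasing cycles from a carried walk leaves a carried path. If $w$ carries $P$, $w'$ carries $P'$, and $P'$ starts at the last vertex of $P$ or at one of its out-neighbours, then $ww'$ carries the combined walk.

\begin{definition}[Query]
A \emph{query} is a tuple $(\X,\Y,\Z,\A,\B)$ of sets of clusters in which $\X,\Y,\Z$ are pairwise disjoint. Its \emph{order} is $|\A\cup\B|$. A compatible graph $\Gm$ \emph{connects} the query if $\X^m$ and $\Y^m$ are d-connected given $\Z^m$ in $\Gm_{\overline{\A^m}\underline{\B^m}}$, and \emph{separates} it otherwise. The query is \emph{open} if some compatible graph connects it.
\end{definition}

\section{Main problem}

\citet{yvernes2025note} characterises the open queries, and shows that capping cluster sizes at four does not change which queries of order $0$ are open. \citet{yvernes2025relaxing} lower the cap to three and extend it to the rules of do-calculus. When no cluster is a singleton, two variables per cluster already suffice \citep{ferreira2025}. In all these results the connecting graph is chosen after the query.

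A causal system, however, has only one diagram. If no compatible graph connects all the open queries, then every compatible model satisfies an independence that the C-DAG does not report, whatever its parameters. Faithfulness to the C-DAG is then impossible. We therefore ask when the two quantifiers can be exchanged.

\begin{definition}[Universal graph]
A compatible graph is \emph{$f$-universal} if it connects every open query of order at most $f$.
\end{definition}

\begin{problem}\label{pb}
Let $s(n,f)$ be the least $k\ge2$ such that every C-DAG with at most $n$ clusters, all of size at least $k$, has an $f$-universal graph. Is $s(n,f)$ bounded by a constant? If not, how does it grow?
\end{problem}

Theorem~\ref{th:final} gives the answer. Throughout, $\ell=\lfloor\log_2 n\rfloor+1$.

The problem is a cluster analogue of strong completeness for DAGs \citep{meek1995}. It arises only with cycles: for an acyclic C-DAG, the unfolded graph of \citet{yvernes2025note} is compatible and is $f$-universal for every $f$. \citet{parviainen2017} and \citet{wahl2024} study whether a given graph on the variables stays faithful after grouping, and the latter give sufficient conditions based on connectivity inside the groups. Here the cluster graph is given, and it may forbid all edges inside clusters.

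Our proofs reduce the problem to preserving reachability under vertex failures in an acyclic graph with few copies of each vertex. Related acyclic representations, designed for distances and flows, are the DAG covers of \citet{assadi2025} and the DAG projections of \citet{haeupler2026}. Sequences that must contain many paths as subsequences also appear in lower bounds for non-adaptive relaxation schedules \citep{eppstein2023,frisk2026}, and Proposition~\ref{prop:linear} is a bound of that kind. Other borrowed ideas are credited where they are used.

\section{A reduction to words}

The following walk form of d-connection is standard \citep[see][]{richardson2003}. We include the argument for completeness.

\begin{lemma}\label{lem:walk}
Let $\X,\Y,\Z$ be disjoint sets of vertices of an ADMG. Suppose that a walk from $\X$ to $\Y$ has all its colliders in $\Anc(\X\cup\Y\cup\Z)$ and no non-collider in $\Z$. Then $\X$ and $\Y$ are d-connected given $\Z$.
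\end{lemma}

\begin{proof}
Suppose that a collider $C$ is not in $\Anc(\Z)$. It has a directed path to, say, $\X$, and this path avoids $\Z$. Replace the part of the walk before $C$ by this path read backwards. The number of colliders decreases, so we may assume that they all lie in $\Anc(\Z)$.

If a vertex $V$ now occurs twice, cut out the closed subwalk between the two occurrences. If the merged occurrence is a non-collider, so was one of the two, and $V\notin\Z$. If it is a collider, then either the first occurrence was a collider, or the subwalk leaves $V$ along directed edges and, by acyclicity, meets a collider before returning. In both cases $V\in\Anc(\Z)$. Repeating this gives an active path.
\end{proof}

\begin{definition}[Robust word]
A word is \emph{$f$-robust} for a digraph $D$ if, whenever $|F|\le f$ and $v$ is reachable from $u$ in $D-F$, it carries a path of $D-F$ from $u$ to $v$.
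\end{definition}

Taking $u=v$ shows that a robust word contains every vertex.

\begin{definition}[Graph of a word]
Let $w$ be a word in which each cluster $V$ of $\Gc$ occurs at least once and at most $\#V-1$ times. Identify the occurrences of $V$ in $\Lambda w$ with distinct variables of $V$. Write $V^\circ$ for the occurrence in $\Lambda$ and $V^*$ for the first occurrence in $w$. The graph $\G[w]$ has the following edges:
\begin{itemize}
\item for each $U\to V$ in $\Gc$, an arrow from every occurrence of $U$ to every later occurrence of $V$;
\item for each $U\leftrightarrow V$ in $\Gc$, a bidirected edge between any two distinct occurrences, one of $U$ and one of $V$.
\end{itemize}
The unused variables are isolated.
\end{definition}

The graph $\G[w]$ is acyclic, and each edge from $U$ to $V$ in $\Gc$, self-loops included, is realised between $U^\circ$ and $V^*$. Hence $\G[w]$ is compatible.

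\begin{lemma}\label{lem:open}
Suppose that all clusters have size at least $2$. If a directed path of $\Gc$ from $X$ to $Y\ne X$ avoids $\Z\cup\A$, then $(\{X\},\{Y\},\Z,\A,\emptyset)$ is open.
\end{lemma}

\begin{proof}
Let $w$ list the path and then the other clusters. The copy of the path in $\G[w]$ survives the mutilation and is active.
\end{proof}

For a digraph $D$, let $D^+$ be obtained by adding a new vertex $v^+$ and an arrow $v^+\to v$ for each vertex $v$.

\begin{theorem}[Universal graphs and robust words]\label{th:words}
\leavevmode
\begin{enumerate}
\item Let $D$ be the directed part of $\Gc$. If $D$ has an $f$-robust word $w$ of multiplicity at most $k$, and all clusters have size at least $k+1$, then $\G[w]$ is $f$-universal.
\item Let $D$ be a digraph, and regard $D^+$ as a C-DAG with clusters of size $k\ge2$. If it has an $f$-universal graph, then $D$ has an $f$-robust word of multiplicity $k$.
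\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $(\X,\Y,\Z,\A,\B)$ be an open query of order at most $f$. Put
\[
\Sc=\X\cup\Y\cup\Z,\qquad \Hc=\Gc_{\overline{\A}\underline{\B}},\qquad
\G=\G[w]_{\overline{\A^m}\underline{\B^m}}.
\]
An edge between variables survives the mutilation exactly when the corresponding edge between clusters does. We project an active path to $\Hc$ and lift it to $\G$.
\begin{itemize}
\item \emph{Projection.} Some mutilated compatible graph has an active path from $\X^m$ to $\Y^m$. Passing to a subpath, assume that no inner vertex is in $\X^m\cup\Y^m$. Every vertex of the path is an ancestor of an endpoint or of a collider, hence of $\Sc^m$. Replace variables by clusters and merge consecutive repetitions. We obtain a walk $\omega$ of $\Hc$ from $\X$ to $\Y$, without self-loops, whose vertices are ancestors of $\Sc$ in $\Hc$. Its inner vertices are outside $\X\cup\Y$, and each occurrence of a cluster of $\Z$ is a collider.

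\item \emph{Common children.} Let $V\notin\Sc$ be a vertex of $\omega$, and take a directed path of $\Hc$ from $V$ to some $T\in\Sc$. Then $V\notin\B$, $T\notin\A$, and the path avoids $F=(\A\cup\B)\setminus\{V,T\}$. So $w$ carries a path of $D-F$ from $V$ to $T$. All its edges belong to $\Hc$, so its occurrences in $w$ form a directed path of $\G$. Let $c(V)$ be the second vertex of this path. It comes after $V^\circ$ and $V^*$ in $\Lambda w$. Thus, in $\G$, it is a child of both and an ancestor of $\Sc^m$.

\item \emph{Lifting.} Replace each edge $U\to V$ of $\omega$ by $U^\circ\to V^*$, and each edge $U\leftrightarrow V$ by $U^*\leftrightarrow V^*$. At a collider $V$ of $\omega$, the two lifted edges meet at $V^*$, which is an ancestor of $\Sc^m$. At a vertex $V$ with two tails they meet at $V^\circ$, and $V\notin\Z$. At a vertex $V$ with one tail and one arrowhead we have $V\notin\Sc$, and we join the lifted edges through $V^*\to c(V)\leftarrow V^\circ$.
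\end{itemize}
The resulting walk satisfies the hypothesis of Lemma~\ref{lem:walk}, so $\G[w]$ connects the query.

\emph{Part 2.} List the variables of an $f$-universal graph in topological order, replace each by its cluster, and erase the letters $v^+$. This gives a word $w$ of multiplicity $k$. Suppose that $|F|\le f$ and that $v$ is reachable from $u$ in $D-F$. By Lemma~\ref{lem:open}, the query
\begin{equation}\label{eq:queries}
(\{u^+\},\{v\},\emptyset,F,\emptyset)
\end{equation}
is open, so the universal graph connects it. A path that is active given $\emptyset$ has no collider, and the variables of $u^+$ receive no arrowhead. The connecting path is therefore directed. Its second vertex lies in $u$, and it cannot enter $F$. After the first vertex, its clusters form a walk of $D-F$ from $u$ to $v$ that is carried by $w$.
\end{proof}

\section{Basic properties}

We collect two constructions of words. The first is the familiar combination of an in-tree and an out-tree, adapted to a nested family of subgraphs.

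\begin{proposition}\label{prop:hub}
Let $N_1\subseteq\dots\subseteq N_p$ be vertex sets of a digraph $D$, all containing $y$. There is a word $J$ on $N_p$, of multiplicity at most $2$, with the following property. For every $i$, if a walk of $D[N_i]$ from $u$ to $v$ visits $y$, then $J$ carries a walk of $D[N_i]$ from $u$ to $v$.
\end{proposition}

\begin{proof}
Start a list with $y$. For $i=1,\dots,p$ in turn, append an unlisted vertex of $N_i$ that has a listed in-neighbour, for as long as one exists. After stage $i$, the list carries a path of $D[N_i]$ from $y$ to each vertex reachable from $y$ in $D[N_i]$. Call the final list $J^+$. Do the same in the reversed digraph, and read the list backwards to obtain $J^-$. Take $J=J^-J^+$.
\end{proof}

\begin{proposition}\label{prop:basic}
Let $D$ be a digraph with at most $n$ vertices.
\begin{enumerate}
\item If each strong component of $D$ has an $f$-robust word of multiplicity at most $k$, then so does $D$.
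\item $D$ has a $0$-robust word of multiplicity at most $2$.
\item The word $\Lambda^n$ is $f$-robust for every $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
A path visits the strong components in topological order, so concatenating their words in that order proves the first claim. For the second, apply Proposition~\ref{prop:hub} with $p=1$ to each component. Finally, $\Lambda^n$ carries every path.
\end{proof}

\section{Universal graphs in C-DAGs}

\subsection{No mutilation}

\begin{theorem}[Three variables serve all observational queries]\label{th:three}
Every C-DAG whose clusters have size at least $3$ has a $0$-universal graph. Some C-DAG with $11$ clusters of size $2$ has none.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th:words} and Proposition~\ref{prop:basic}. For the second, take clusters of size $2$ with the following edges, for $i=1,2$:
\[
I_i\to E_i,\qquad E_i\to P_i\to M_i\to Q_i\to E_i,\qquad Q_i\to R\to P_i .
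\]
Suppose that $\Gm$ is $0$-universal. Let $w$ be the word of clusters read along a topological order of $\Gm$.

For $\{i,j\}=\{1,2\}$, the query $(\{I_i\},\{E_j\},\emptyset,\emptyset,\emptyset)$ is open. As in Part 2 of Theorem~\ref{th:words}, $w$ carries the only path from $E_i$ to $E_j$, namely
\[
E_i\,P_i\,M_i\,Q_i\,R\,P_j\,M_j\,Q_j\,E_j .
\]
Fix a copy of this path in $w$, and let $\rho_i$ be the position of its letter $R$. Choose $i$ such that $\rho_i\le\rho_j$. Then $w$ contains the subsequence $E_iP_iQ_iP_iQ_iE_i$, which uses all six variables of these three clusters. Let $e$ be the later variable of $E_i$. It has no child, and it is the only variable of $E_i$ that can have a parent in $Q_i$.

The query $(\{Q_i\},\{P_i\},\{M_i,R\},\emptyset,\emptyset)$ is open by Lemma~\ref{lem:open}. So $\Gm$ has a path from $P_i$ to $Q_i$ that is active given $M_i\cup R$ and has no inner vertex in $P_i\cup Q_i$. Consider its second vertex.
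\begin{itemize}
\item If it lies in $R$, it is a non-collider and blocks the path.
\item If it lies in $M_i$, it must be a collider. The third vertex then lies in $P_i$, which is excluded.
\item If it lies in $E_i$, the path stays in $E_i\cup I_i$ until its last edge, which joins $e$ to $Q_i$. Since $e$ has no child, it is a collider with no descendant in $M_i\cup R$, and it blocks the path.
\end{itemize}
Each case is contradictory.
\end{proof}

\begin{remark}
Every DAG has a linear Gaussian model whose conditional independences are exactly its d-separations \citep{spirtes2000}. The same holds for ADMGs, by replacing bidirected edges with latent parents. So when all clusters have size at least $3$, some compatible Gaussian model has exactly the independences between clusters that the C-DAG reports. For the example above, no compatible model has this property.
\end{remark}

\subsection{Mutilating one cluster}

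One intervention at a time is enough to rule out any constant bound.

\begin{proposition}\label{prop:onelower}
For every $k\ge1$, there is a digraph with at most $2\cdot k!$ vertices whose $1$-robust words all have multiplicity at least $k$.
\end{proposition}

\begin{proof}
Take an ordered tree with its root at depth $1$ and its leaves at depth $k$, in which each node of depth $d<k$ has $d+1$ children. It has $\sum_{d\le k}d!\le2\cdot k!$ nodes. List them in preorder. The descendants of a node $t$, including $t$, form an interval $T_t$ from $t$ to a node $\last(t)$. We also read $T_t$ as a word, in increasing order.

The digraph $D$ has an arrow from each node to its successor in preorder. It also has an arrow $\last(c')\to c$ whenever $c'$ is the next sibling of $c$. It has two properties.
\begin{itemize}
\item[(a)] Arrows entering $T_t$ end at $t$, and arrows leaving $T_t$ start at $\last(t)$.

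This is clear for successor arrows. Consider $\last(c')\to c$. If $c$ or $c'$ is a proper descendant of $t$, the arrow lies inside $T_t$. So an entering arrow has $c=t$. A leaving arrow has $T_t\subseteq T_{c'}$, and hence $\last(c')=\last(t)$.

\item[(b)] The only path from $t$ to $\last(t)$ is $T_t$.

By (a), such a path stays in $T_t$. Its first step along a non-successor arrow would return to a vertex already visited.
\end{itemize}

Let $t$ have children $c_1,\dots,c_L$, in this order. The only arrows between their intervals go from $\last(c_i)$ to $c_{i\pm1}$. By (a) and (b), the only path of $D-t$ from $c_L$ to $\last(c_1)$ is therefore
\[
R_t=T_{c_L}T_{c_{L-1}}\cdots T_{c_1}.
\]
A $1$-robust word $w$ thus carries every $R_t$. By (b), it also carries the whole preorder.

We show by induction on $d\le k$ that, for some node $t$ of depth $d$, the word $T_t$ has $d$ copies in $w$ occupying pairwise disjoint sets of positions. For $d=1$, take the root. Given such a node $t$ with $d<k$, fix a copy of $R_t$. The $d$ old copies visit the intervals of the children of $t$ in increasing order, and the new copy visits them in decreasing order. So each old copy shares positions with the new one in at most one of these intervals. There are $d+1$ children, so for some child $c$ no position of a letter of $T_c$ is shared. Restricting to $T_c$ gives $d+1$ disjoint copies.

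At depth $k$, we obtain a leaf that occurs $k$ times.
\end{proof}

Proposition~\ref{prop:onelower} is optimal up to a factor $O(\log\log n)$. To prove this, let $D$ be a digraph in which every vertex is reachable from $r$. A vertex $x$ \emph{dominates} $v$ if every path from $r$ to $v$ contains $x$. Domination is the ancestor relation of a tree $T$ rooted at $r$, and we now write $T_x$ for the set of vertices dominated by $x$. Directly from the definition,
\begin{equation}\label{eq:entry}
\text{every arrow entering $T_x$ ends at $x$.}
\end{equation}
We use the following theorem of \citet{georgiadis2016}: $D$ has two spanning out-trees rooted at $r$ such that, for every $v$, the two tree paths from $r$ to $v$ share only dominators of $v$.

\begin{lemma}\label{lem:centroid}
Let $R$ be the vertex set of a connected subtree of $T$. For $x\in R$, put $N_x=(R\cap T_x)\setminus\{x\}$. There is a word $W(R)$ on $R$, of multiplicity at most $4(\lfloor\log_2|R|\rfloor+1)$, such that for each $x\in R$ and each path $Q$ of $D[N_x]$, it carries a walk of $D[N_x]$ with the same endpoints as $Q$.
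\end{lemma}

\begin{proof}
We use induction on $|R|$, with $W(\emptyset)$ empty. Choose $y\in R$ whose removal splits the subtree into components of size at most $|R|/2$. These components are $R_0=R\setminus T_y$ and the sets $R_c=R\cap T_c$ for the children $c$ of $y$, whenever they are non-empty.

The sets $N_x$, for $x\in R$ a proper ancestor of $y$, are nested and contain $y$. Let $J$ be the word that Proposition~\ref{prop:hub} gives for them, or the empty word if there are none. Let $Z$ be a $0$-robust word for $D[N_y]$ of multiplicity at most $2$. Define
\[
W(R)=J\;Z\;W(R_0)\prod_c W(R_c).
\]
The recursive words use disjoint alphabets, so the bound on the multiplicity holds. Now fix $x$ and $Q$.
\begin{itemize}
\item If $x\in R_c$, use $W(R_c)$. If $x=y$, use $Z$.
\item If $x\in R_0$ and $Q$ visits $y$, then $x$ is a proper ancestor of $y$. Use $J$.
\item If $x\in R_0$ and $Q$ avoids $y$, then by \eqref{eq:entry} the path $Q$ consists of a part in $N_y$ followed by a part in $R_0$, either of which may be empty. If the first part is non-empty, then $x$ is an ancestor of $y$, so $N_y\subseteq N_x$. Use $Z$ for the first part and $W(R_0)$ for the second.\qedhere
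\end{itemize}
\end{proof}

\begin{proposition}\label{prop:oneupper}
Every digraph with at most $n$ vertices has a $1$-robust word of multiplicity at most $8\ell+4$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:basic}, assume that $D$ is strongly connected, and fix a root $r$. List each of the two out-trees above by increasing depth, obtaining $O_1$ and $O_2$. Let $W$ be the word of Lemma~\ref{lem:centroid} for the whole tree $T$. Build the same three words for the reversed digraph, and read them backwards to obtain $O_1',O_2',W'$. The word $O_1'O_2'O_1O_2WW'$ has multiplicity at most $8\ell+4$. With no vertex deleted, $O_1'O_1$ joins any pair through $r$.

Let $Q$ be a path of $D-x$ from $u$ to $v$. If $x$ dominates $v$, then $Q$ lies in $T_x\setminus\{x\}$ by \eqref{eq:entry}, and $W$ carries a suitable walk. If $x$ dominates $u$ in the reversed digraph, the same holds for $W'$. Otherwise, some $O_i'$ carries a path from $u$ to $r$ that avoids $x$, and some $O_j$ carries a path from $r$ to $v$ that avoids $x$.
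\end{proof}

\subsection{Mutilating several clusters}

We first show that the word $\Lambda^n$ cannot be improved by more than a constant factor when deletions are unrestricted. The proof adapts the depth-first search argument for long paths of \citet{beneliezer2012}.

\begin{proposition}\label{prop:linear}
There is a constant $C$ such that, for every integer $q\ge1$, some digraph with $Cq^2$ vertices has no $Cq^2$-robust word of multiplicity at most $q^2$.
\end{proposition}

\begin{proof}
Put $N=64q^2$. For a constant $d$, there is a $d$-regular multigraph $G$ on $N$ vertices whose adjacency eigenvalues, except the first, have absolute value at most $d/8$. A fixed power of the Margulis--Gabber--Galil graph is one \citep[Theorem 8.2]{hoory2006}. Regard $G$ as a digraph with the same adjacency matrix. By the expander mixing lemma \citep[Lemma 2.5]{hoory2006}, the number of arrows from a set $S$ to a set $T$ is at most
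\[
\frac{d\,|S|\,|T|}{N}+\frac d8\sqrt{|S|\,|T|}.
\]
Let $\Gamma(T)$ be the set of vertices that send at least $d/2$ arrows into $T$. Taking $S=\Gamma(T)$ gives
\begin{equation}\label{eq:gamma}
|T|\le N/4\quad\Longrightarrow\quad|\Gamma(T)|\le|T|/4 .
\end{equation}

Subdivide each arrow of $G$ once. The resulting digraph $D$ has $Cq^2$ vertices, with $C=64(d+1)$. Suppose that it has a $Cq^2$-robust word of multiplicity at most $q^2$, and let $w$ be the restriction of this word to the vertices of $G$. A subdivided path is an induced subgraph of $D$, so deleting all other vertices shows that $w$ carries every path of $G$.

The length of $w$ is at most $N^2/64$. Cut it into $m=N/8$ consecutive blocks of length at most $N/8$, and let $S_i$ be the set of letters in block $i$. Define $B_{m+1}=\emptyset$ and $B_i=S_i\cup\Gamma(B_{i+1})$. By \eqref{eq:gamma} and downward induction, $|B_i|\le N/8+N/16\le N/4$.

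We search for a path $v_1,\dots,v_m$ of $G$ with $v_i\notin B_i$ for all $i$. Maintain a current path $v_1,\dots,v_i$, initially empty.
\begin{itemize}
\item If it is empty, start from an unvisited vertex outside $B_1$.
\item Otherwise, extend it by an unvisited out-neighbour of $v_i$ outside $B_{i+1}$. If there is none, discard $v_i$.
\end{itemize}
Stop when $i=m$, or when $2m=N/4$ vertices have been visited. Until then, a starting vertex is always available.

Suppose that the search stops with $i<m$, and let $T$ be the set of the $2m$ visited vertices. A vertex discarded at position $j$ is outside $\Gamma(B_{j+1})$. So more than $d/2$ of its arrows end outside $B_{j+1}$, and all of these end in $T$. Hence every discarded vertex lies in $\Gamma(T)$. There are more than $m$ of them, whereas \eqref{eq:gamma} gives $|\Gamma(T)|\le m/2$. The search therefore finds the desired path.

Consider a copy of this path in $w$. Since $v_i\notin S_i$, induction on $i$ shows that $v_i$ occurs after block $i$. For $i=m$ this is impossible.
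\end{proof}

We turn to the upper bound, which is linear in $f$. It uses a vertex version of the directed expander hierarchy of \citet{hoppenworth2025}, who build on \citet{long2025}. Lemma~\ref{lem:linked} is the usual exchange argument behind such hierarchies.

Let $D$ have at most $n$ vertices, and let $K$ be a set of vertices. Call $X\subseteq K$ \emph{balanced} if every strong component of $D[K\setminus X]$ has at most $|K|/2$ vertices. Fix a balanced set $X_K$ of minimum size.

\begin{lemma}\label{lem:linked}
If $A,B\subseteq X_K$ are disjoint and have the same size, then $D[K]$ contains $|A|$ vertex-disjoint paths from $A$ to $B$.
\end{lemma}

\begin{proof}
Otherwise, by Menger's theorem, a set $S\subseteq K$ with $|S|<|A|$ meets all paths from $A$ to $B$ in $D[K]$. Let $L_1$ be the set reachable from $A\setminus S$ in $D[K\setminus S]$, and let $L_2=K\setminus(S\cup L_1)$. Then $A\subseteq L_1\cup S$ and $B\subseteq L_2\cup S$, and no arrow goes from $L_1$ to $L_2$.

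Let $L$ be the smaller of $L_1$ and $L_2$, and put $X'=(X_K\setminus L)\cup S$. Then $|X'|\le|X_K|-|A|+|S|<|X_K|$. A strong component of $D[K\setminus X']$ either lies in $L$, or lies on the other side and avoids $X_K$. In both cases it has at most $|K|/2$ vertices. So $X'$ is balanced, contradicting minimality.
\end{proof}

\begin{lemma}\label{lem:short}
Let $F\subseteq K$ have size $t$, and let $A,B\subseteq X_K\setminus F$ be disjoint sets of size $t+1$. Then $D[K\setminus F]$ has a path from $A$ to $B$ with at most $2\ell-1$ vertices in $X_K$.
\end{lemma}

\begin{proof}
Let $A_i$ be the set of vertices of $X_K$ reached from $A$ by a walk of $D[K\setminus F]$ that visits $X_K$ at most $i+1$ times. Thus $A=A_0\subseteq A_1\subseteq\cdots$.

If $|A_i|\le|X_K|/2$, Lemma~\ref{lem:linked} gives $|A_i|$ disjoint paths from $A_i$ to $X_K\setminus A_i$. At least $|A_i|-t$ of them avoid $F$. On each of those, the first vertex of $X_K\setminus A_i$ belongs to $A_{i+1}$. Hence
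\[
|A_{i+1}|-t\ge2\,(|A_i|-t).
\]
Since $|A_0|-t=1$ and $2^{\ell-1}>n/2$, it follows that $|A_{\ell-1}|>|X_K|/2$. The set defined in the same way by walks towards $B$ also contains more than half of $X_K$. The two sets therefore meet. Joining the two walks at a common vertex and erasing cycles gives the path.
\end{proof}

\begin{proposition}\label{prop:upper}
For $f\ge1$, every digraph with at most $n$ vertices has an $f$-robust word of multiplicity at most $2\ell+f\ell(2\ell+1)^2$.
\end{proposition}

\begin{proof}
\emph{The word.} The \emph{pieces} of level $1$ are the strong components of $D$. The \emph{children} of a piece $K$ are the strong components of $D[K\setminus X_K]$, and they are pieces of the next level. Sizes at least halve, so there are at most $\ell$ levels. Pieces of the same level are disjoint, and the sets $X_K$ partition the vertices.

Let $Z_K$ be a $0$-robust word for $D[K]$ of multiplicity at most $2$. Define
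\[
U(K)=Z_K\,U(K_1)\cdots U(K_p),
\]
where $K_1,\dots,K_p$ are the children of $K$ in topological order. Let $U$ be the concatenation of the words $U(K)$ of level $1$, also in topological order. Its multiplicity is at most $2\ell$. With $\sigma=f\ell(2\ell+1)$, the word
\[
w=U(\Lambda U)^\sigma
\]
satisfies the announced bound. To prove that it is robust, fix $F$ with $|F|\le f$. Call a piece \emph{hit} if it meets $F$, and let $S$ be the union of the sets $X_K$ over the hit pieces. Then $F\subseteq S$.

\emph{The word $U$ handles $D-S$.} We claim that whenever $b$ is reachable from $a$ in $D[K\setminus S]$, the word $U(K)$ carries a walk of $D[K\setminus S]$ from $a$ to $b$. If $K$ is not hit, neither is any piece inside it. Then $K\cap S=\emptyset$ and $Z_K$ suffices. If $K$ is hit, a path of $D[K\setminus S]$ avoids $X_K$ and visits the children of $K$ in topological order, so the claim follows by induction. In the same way, $U$ carries a walk of $D-S$ from $a$ to $b$ whenever one exists.

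\emph{Few visits to $S$ are needed.} Let $Q$ be a path of $D-F$ from $u$ to $v$. Process the hit pieces by increasing level. At a piece $K$, put $t=|F\cap K|\ge1$. If $Q$ has at most $2t+1$ vertices in $X_K$, do nothing. Otherwise, let $A$ be the first $t+1$ of them and $B$ the last $t+1$. Lemma~\ref{lem:short} gives a path in $D[K\setminus F]$ from some $a\in A$ to some $b\in B$. Substitute it for the part of $Q$ between $a$ and $b$, and erase cycles. In either case,
\[
|Q\cap X_K|\le2t+2\ell-1\le t(2\ell+1).
\]
The new vertices lie in $K$, which is disjoint from $X_{K'}$ for every piece $K'$ processed earlier. So the earlier bounds are preserved. The values of $t$ sum to at most $f$ on each level, and the final path has at most $\sigma$ vertices in $S$.

Use one factor $\Lambda$ of $w$ for each of these vertices. Replace each maximal subpath outside $S$ by a walk of $D-S$ with the same endpoints, carried by one factor $U$. This gives a walk of $D-F$ from $u$ to $v$ that is carried by $w$.
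\end{proof}

\section{Solving Problem \ref{pb}}

\begin{theorem}\label{th:final}
Let $\ell=\lfloor\log_2n\rfloor+1$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item $s(n,0)\le3$, with equality for $n\ge11$.
\item $\displaystyle(1-o(1))\frac{\log n}{\log\log n}\le s(n,1)\le8\ell+5$.
\item For $1\le f\le n$,
\[
cf\le s(n,f)\le\min\{12f\ell^3,\;n+1\}.
\]
In particular, $s(n,n)=\Theta(n)$.
\end{enumerate}
The lower bounds hold for C-DAGs without bidirected edges or self-loops, and use only queries with $\B=\emptyset$.
\end{theorem}

\begin{proof}
The first item is Theorem~\ref{th:three}. The other bounds come from Theorem~\ref{th:words}.
\begin{itemize}
\item \emph{Upper bounds.} Apply Part 1 to the words of Propositions~\ref{prop:oneupper}, \ref{prop:upper} and~\ref{prop:basic}, noting that $2\ell+1+f\ell(2\ell+1)^2\le12f\ell^3$.

\item \emph{Lower bound in item 2.} Let $k\ge3$, and let $D$ be given by Proposition~\ref{prop:onelower}. By Part 2, the C-DAG $D^+$ with clusters of size $k-1$ has no $1$-universal graph. So $s(n,1)\ge k$ whenever $n\ge4\cdot k!$, and Stirling's formula gives the bound.

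\item \emph{Lower bound in item 3.} Take $C$ from Proposition~\ref{prop:linear} and put $c=1/(8C)$. If $f<8C$, the bound is trivial. Otherwise, let $q\ge2$ be the largest integer with $2Cq^2\le f$, and let $D$ be the corresponding digraph. Then $D^+$ has at most $n$ vertices, and by Part 2 it has no $f$-universal graph with clusters of size $q^2$. Since $f<2C(q+1)^2\le8Cq^2$, we obtain $s(n,f)>q^2\ge cf$.\qedhere
\end{itemize}
\end{proof}

Capping the clusters at a constant size preserves each separation shared by all compatible graphs. It does not preserve the disjunctions of separations that they share.

\begin{corollary}[No cap preserves disjunctions]
For every $k\ge2$, there are a digraph and a list of queries of order at most $1$ with the following properties.
\begin{itemize}
\item With clusters of size $k$, every query in the list is open, yet every compatible graph separates at least one of them.
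\item With sufficiently large clusters, some compatible graph connects them all.
\end{itemize}
\end{corollary}

\begin{proof}
Take $D$ from Proposition~\ref{prop:onelower} with parameter $k+1$. Use the digraph $D^+$ and the queries~\eqref{eq:queries} for which $|F|\le1$ and $v$ is reachable from $u$ in $D-F$. By Lemma~\ref{lem:open}, they are open for all cluster sizes at least $2$. The proof of Part 2 of Theorem~\ref{th:words} uses only these queries, so no compatible graph with clusters of size $k$ connects them all. The second property follows from Theorem~\ref{th:final}.
\end{proof}

\section{Conclusion}

Three variables per cluster allow one acyclic graph to witness all the observational d-connections of a C-DAG, and two do not. Under interventions the required size is unbounded. It is nearly logarithmic in the number of clusters for one intervention, and linear when interventions are unrestricted. The bounds are exact for $f=0$ and tight up to a constant factor for $f$ proportional to $n$. We have not closed the remaining gaps, which are a factor $O(\log\log n)$ for $f=1$ and at most a factor $O(\log^3n)$ in general.

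\end{document}
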